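\documentclass[oneside,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_{\emptyset}}
\newcommand{\En}{\mathbb{E}_{\emptyset}}
\newcommand{\Pa}{\mathbb{P}_{\cS}}
\newcommand{\op}{o_{\PP}}

\begin{document}

\title{Optimality of Permutation-Based Higher Criticism:\\ A Short Proof by Reduction to the Null}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A few anomalous data streams hidden among many can be detected without knowing the null distribution. Stoepker, Castro, Arias-Castro and van den Heuvel showed this for a permutation version of higher criticism, which is exact and reaches the optimal detection boundary in natural exponential families. We give a short, self-contained proof of their theorem. It rests on one observation: under a sparse alternative, the randomly permuted dataset is close in total variation to a null dataset. Every permutation quantity may therefore be studied under the null, where the inequalities of Markov, Chebyshev and Jensen suffice. The argument also allows shorter streams, and it shows that no upper bound on the stream length is needed, as those authors conjectured.

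\medskip\noindent\textbf{Keywords:} permutation test; higher criticism; second moment method
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $n$ data streams are each observed $t$ times, giving an array $\bX=(X_{ij}:i\in[n],j\in[t])$ of independent real random variables. Under the null hypothesis all entries share an unknown distribution $F_0$. Under the alternative, the streams in a small unknown set $\cS\subset[n]$ tend to take larger values.

For this problem \citet{SCAH} introduced a higher criticism statistic that is both standardized and calibrated by permuting the entries of $\bX$. Their main result (their Theorem~4, which builds on their Theorem~3) says that, in a natural exponential family, the resulting test reaches the same detection boundary as the best test that knows $F_0$. The difficulty is that the permutations act on contaminated data. Anomalous entries enter both the centering of the statistic and its critical value, and the centering must be accurate far into the tail.

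\paragraph{Contributions:} We prove both theorems by a simpler route. A second moment computation of a few lines shows that no statistic can detect the contamination once the entries have been shuffled (Lemma~\ref{lem:shuffle}). This disposes of the centering and the critical value together. What remains is a moment bound for i.i.d.\ data (Lemma~\ref{lem:null}) and the choice of a threshold, which is needed even when $F_0$ is known (Lemma~\ref{lem:threshold}).

The original theorems assume $t=\omega(\log^3 n)$ and $t=n^{o(1)}$. The new proof replaces the first condition by $t=\omega(\log n)$. It uses the second only to count the points of one particular grid, and Appendix~\ref{app:long} removes that use too.

\paragraph{Related work:} The only earlier proof we know is that of \citet{SCAH}. It controls the critical value through negative association. For the centering, it conditions on the number of anomalous entries in a permuted stream. It then applies Bernstein's inequality for sampling without replacement, which requires estimates of the sample mean, variance and maximum, and it analyzes the overlap of two permuted streams (their Lemmas~3--5). None of these steps is needed here.

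Concentration for sampling without replacement also underlies the analysis of the permutation scan by \citet{ACTW}. \citet{SCA} study a rank-based higher criticism test, also for $t=\omega(\log n)$. That test in general loses a constant factor in signal strength, so its analysis does not give the theorem considered here. General tools for the power of permutation tests are developed by \citet{Hoeffding52}, \citet{KBW} and \citet{Dobriban22}.

The closest precedent for our strategy is \citet{CR}, who compare a permuted sample with an i.i.d.\ sample by coupling and contiguity. The idea that permutation destroys a signal and preserves the noise also appears, for operator norms, in \citet{Dobriban20}. The individual tools we use are classical. The second moment computation is the usual one for minimax lower bounds \citep{Ingster}. \citet{SCAH} apply it to whole streams to prove their lower bound, whereas we apply it to single entries to prove power. The variance bound in Lemma~\ref{lem:null} uses the representation of a $U$-statistic as an average over permutations \citep{Hoeffding63}. Lemma~\ref{lem:threshold} combines Cram\'er's change of measure with the thresholds of \citet{DJ}, as does the original proof.

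\paragraph{Organization:} Section~\ref{sec:normal} explains the idea for normal data. Section~\ref{sec:exp} gives the model, and Section~\ref{sec:perm} gives the test and the results. A brief discussion follows in Section~\ref{sec:discussion}, and the proofs are in Section~\ref{sec:proofs}.

\paragraph{Notation:} We write $[n]\equiv\{1,\dots,n\}$ and $x_+\equiv\max\{x,0\}$. Limits are taken as $n\to\infty$, and $t$ depends on $n$. The relation $a_n=\omega(b_n)$ means $b_n/a_n\to0$, and $A_n=\op(b_n)$ means $A_n/b_n\to0$ in probability. We let $\Pi$ be the group of permutations of $[n]\times[t]$ and set $\bX^\pi\equiv(X_{\pi(i,j)})$. Throughout, $\pi$ is uniform on $\Pi$ and independent of $\bX$.

\section{A guiding case: the normal location model}\label{sec:normal}

This section is only motivation. Suppose null entries are $\mathcal N(0,1)$, and $s\approx n^{1-\beta}$ streams have $\mathcal N(\theta,1)$ entries, where $\beta>1/2$, $t\theta^2=2r\log n$ and $t=\omega(\log n)$. If the anomalous streams are placed at random, the standard bound on the second moment of the likelihood ratio is
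\[
\exp\Big(\frac{s^2}{n}\big(e^{t\theta^2}-1\big)\Big),\qquad\text{where } e^{t\theta^2}=n^{2r}.
\]
After shuffling there are instead $st$ anomalous entries placed at random among $nt$, and the same bound reads
\[
\exp\Big(\frac{s^2}{n}\,t\big(e^{\theta^2}-1\big)\Big),\qquad\text{where } t\big(e^{\theta^2}-1\big)\sim2r\log n.
\]
A power of $n$ has become a logarithm. Since $s^2/n\approx n^{1-2\beta}$, the second bound tends to one for every fixed $r$. The shuffled data thus look null even when the original data clearly do not.

\section{Exponential families}\label{sec:exp}

We use the model of \citet{SCAH}. Fix a distribution $F_0$ on $\mathbb R$, not necessarily continuous, with finite moments of every order, mean $\mu_0$ and variance $\sigma_0^2>0$. Assume that $\Lambda(\theta)\equiv\log\int e^{\theta x}\,dF_0(x)$ is finite on some interval $[0,\theta_\star)$ with $\theta_\star>0$. Let $F_\theta$ have density $f_\theta(x)\equiv e^{\theta x-\Lambda(\theta)}$ with respect to $F_0$.

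The entries of $\bX$ are independent. Under the null, written $\Pn$, they all have law $F_0$. Under the alternative, written $\Pa$, the entry $X_{ij}$ has law $F_\theta$ if $i\in\cS$ and law $F_0$ otherwise. For fixed $\beta\in(1/2,1)$ and $r>0$ we take
\begin{equation}\label{eq:param}
s\equiv|\cS|=\lceil n^{1-\beta}\rceil,\qquad \theta=\frac{\sqrt r\,\delta}{\sigma_0},\qquad\text{where } \delta\equiv\sqrt{\frac{2\log n}{t}}.
\end{equation}
The detection boundary is
\[
\rho^*(\beta)\equiv\begin{cases}\beta-1/2, & 1/2<\beta\le3/4,\\ (1-\sqrt{1-\beta})^2, & 3/4<\beta<1.\end{cases}
\]
For $t=\omega(\log^3n)$ and $r<\rho^*(\beta)$, every test is asymptotically powerless \citep[Theorem~1]{SCAH}. This is the sense in which the results below are optimal. Their proofs do not use this fact.

\section{Calibration by permutation}\label{sec:perm}

Let $Y_i(\bX)\equiv t^{-1}\sum_{j\in[t]}X_{ij}$ be the mean of stream $i$. For a threshold $\tau\in\mathbb R$ define
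\[
N_\tau(\bX)\equiv\sum_{i\in[n]}\mathbf 1\{Y_i(\bX)\ge\tau\},\qquad
P_\tau(\bX)\equiv\PP\big(Y_1(\bX^\pi)\ge\tau\mid\bX\big),
\]
and, with $0/0=0$,
\[
V_\tau(\bX)\equiv\frac{N_\tau(\bX)-nP_\tau(\bX)}{\sqrt{nP_\tau(\bX)(1-P_\tau(\bX))}}.
\]
If $P_\tau(\bX)\in\{0,1\}$ then $N_\tau(\bX)=nP_\tau(\bX)$, so $V_\tau$ is well defined. Note also that $P_\tau(\bX^\pi)=P_\tau(\bX)$. For a finite nonrandom grid $G=G_n\subset\mathbb R$, the statistic and its permutation $p$-value are
\[
T(\bX)\equiv\max_{\tau\in G}V_\tau(\bX),\qquad \cP(\bX)\equiv\PP\big(T(\bX^\pi)\ge T(\bX)\mid\bX\big).
\]

\begin{theorem}\label{th:main}
Fix $\alpha\in(0,1)$. For every $n$, $t$ and $G$ we have $\Pn(\cP(\bX)\le\alpha)\le\alpha$.

Suppose further that \eqref{eq:param} holds with $\beta\in(1/2,1)$, $r>\rho^*(\beta)$ and $t=\omega(\log n)$. If $|G|=n^{o(1)}$ and
\begin{equation}\label{eq:grid}
\min_{\tau\in G}|\tau-\mu_0-\sigma_0b\delta|=o(\delta)\qquad\text{for every fixed } b\in(0,1],
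\end{equation}
then $\Pa(\cP(\bX)\le\alpha)\to1$.
\end{theorem}

By symmetry the power is the same for all $\cS$ of size $s$. The two theorems of \citet{SCAH} correspond to two choices of $G$.

\subsection{Known null mean and variance}

Their Theorem~3 concerns the grid
\[
G=\big\{\mu_0+\sigma_0\sqrt q\,\delta:\ q=0,\tfrac1{k_n},\tfrac2{k_n},\dots,1\big\},\qquad k_n\to\infty,\quad k_n=n^{o(1)}.
\]
It has $n^{o(1)}$ points, and taking $q$ within $1/k_n$ of $b^2$ gives \eqref{eq:grid}. This yields their theorem with no upper bound on $t$.

\begin{cor}\label{cor:known}
The test with this grid has level at most $\alpha$. Its power tends to one if $\beta\in(1/2,1)$, $r>\rho^*(\beta)$ and $t=\omega(\log n)$.
\end{cor}

\subsection{Unknown null mean and variance}

Their Theorem~4 concerns a grid that does not depend on $F_0$. It can be written as
\[
R\equiv\Big\{\frac{k+\sqrt2\,l}{\sqrt t}:\ |k|\le\sqrt{t\log n},\ \ 0\le l\le\log n\Big\},
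\]
where $k$ and $l$ advance in unit steps. The points with $l=0$ run through $[-\sqrt{\log n},\sqrt{\log n}]$ with spacing $1/\sqrt t=o(\delta)$. This interval eventually contains $\mu_0+\sigma_0b\delta$, so \eqref{eq:grid} holds. Also $|R|=O(\sqrt t\log^{3/2}n)$, which is $n^{o(1)}$ when $t$ is. This yields their main result.

\begin{cor}\label{cor:unknown}
The test with $G=R$ has level at most $\alpha$. Its power tends to one if $\beta\in(1/2,1)$, $r>\rho^*(\beta)$, $t=\omega(\log n)$ and $t=n^{o(1)}$.
\end{cor}

\section{Discussion}\label{sec:discussion}

Lemma~\ref{lem:shuffle} and inequality \eqref{eq:reduction} below make no use of the form of $T$. In this model, therefore, any statistic that separates the hypotheses at some nonrandom critical value also gives a consistent permutation test. For example, the permutation max test needs no separate analysis when $\beta>1/2$. The restriction to the sparse regime is essential to the method. When $\beta<1/2$ the overall sample mean detects the signal in \eqref{eq:param}, and shuffling does not change that mean.

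\section{Proof of the main result}\label{sec:proofs}

\subsection{Standardization}

Applying $x\mapsto(x-\mu_0)/\sigma_0$ to both the data and the grid leaves the test unchanged and multiplies the natural parameter by $\sigma_0$. We may thus assume $\mu_0=0$ and $\sigma_0=1$, so that $\theta=\sqrt r\,\delta$. The assumption $t=\omega(\log n)$ says that $\delta\to0$. The law $F_\lambda$ has mean $\Lambda'(\lambda)$ and variance $\Lambda''(\lambda)$. As $\lambda\downarrow0$, dominated convergence and integration give
\begin{equation}\label{eq:taylor}
\Lambda''(\lambda)\to1,\qquad\Lambda'(\lambda)\sim\lambda,\qquad\Lambda(\lambda)\sim\lambda^2/2.
\end{equation}

\subsection{Proof of Theorem~\ref{th:main}}

The level follows by the usual argument. Since $\Pi$ is a group, for a fixed array $\bx$ the number $\cP(\bx^\pi)$ is the fraction of the values $T(\bx^{\pi'})$, $\pi'\in\Pi$, that are at least $T(\bx^\pi)$. Hence $\PP(\cP(\bx^\pi)\le\alpha)\le\alpha$. Under the null $\bX^\pi$ has the law of $\bX$, and the claim follows.

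For the power we use three lemmas, proved in the next subsections under the assumptions of the theorem.

\begin{lem}[Shuffled data look null]\label{lem:shuffle}
We have $\sup_A|\Pa(\bX^\pi\in A)-\Pn(\bX\in A)|\to0$, where $A$ ranges over the Borel sets.
\end{lem}

\begin{lem}[Null behavior]\label{lem:null}
Let $\tau\in\mathbb R$ and $p\equiv\Pn(Y_1\ge\tau)$. Under the null,
\begin{itemize}
\item[(i)] $nP_\tau(\bX)$ has mean $np$ and variance at most $np(1-p)$;
\item[(ii)] $\Pn(V_\tau(\bX)\ge h)\le4/\sqrt h$ for every $h>8$.
\end{itemize}
\end{lem}

\begin{lem}[A good threshold]\label{lem:threshold}
There are a constant $\gamma>0$ and thresholds $\tau=\tau_n\in G$ such that $p\equiv\Pn(Y_1\ge\tau)$ and $v\equiv\Pa(Y_i\ge\tau)$, $i\in\cS$, satisfy $sv\ge n^\gamma\max\{1,\sqrt{np}\}$ for large $n$.
\end{lem}

Take $\gamma,\tau,p,v$ from Lemma~\ref{lem:threshold} and put $h\equiv n^{\gamma/2}/2$. If $\cP(\bX)>\alpha$, then either $T(\bX)<h$ or $\PP(T(\bX^\pi)\ge h\mid\bX)>\alpha$. Markov's inequality and Lemma~\ref{lem:shuffle} therefore give
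\begin{equation}\label{eq:reduction}
\Pa\big(\cP(\bX)>\alpha\big)\le\Pa\big(T(\bX)<h\big)+\frac1\alpha\,\Pn\big(T(\bX)\ge h\big)+o(1).
\end{equation}
By Lemma~\ref{lem:null}(ii) and a union bound, $\Pn(T(\bX)\ge h)\le4|G|/\sqrt h\to0$.

It remains to show that $\Pa(V_\tau(\bX)\ge h)\to1$. Put $m\equiv sv$, so that $m\to\infty$ and $np\le n^{-2\gamma}m^2$. Under $\Pa$ the count $N_\tau(\bX)$ has mean $np+m-sp$ and variance at most $np+m=o(m^2)$. Since $s\le\sqrt n$ for large $n$, we also have $sp\le\sqrt{np}=o(m)$. By Chebyshev's inequality,
\[
N_\tau(\bX)=np+m+\op(m).
\]
Under $\Pn$, Lemma~\ref{lem:null}(i) and the inequalities of Chebyshev and Markov give
\[
nP_\tau(\bX)=np+\op(m)\qquad\text{and}\qquad nP_\tau(\bX)=\op(n^{-\gamma}m^2).
\]
Because $P_\tau(\bX)=P_\tau(\bX^\pi)$, Lemma~\ref{lem:shuffle} shows that these two statements also hold under $\Pa$. So, with $\Pa$-probability tending to one, the numerator of $V_\tau(\bX)$ is at least $m/2$ and its denominator is at most $n^{-\gamma/2}m$. On that event $V_\tau(\bX)\ge h$. \qed

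\subsection{Proof of Lemma~\ref{lem:shuffle}}

The anomalous entries of $\bX^\pi$ occupy a uniformly random set $I\subset[n]\times[t]$ of size $st$. The law of $\bX^\pi$ under $\Pa$ therefore has density $L(\bx)=\EE\prod_{(i,j)\in I}f_\theta(x_{ij})$ with respect to the null law. Put
\[
\chi\equiv\int f_\theta^2\,dF_0-1=e^{\Lambda(2\theta)-2\Lambda(\theta)}-1\ge0.
\]
By \eqref{eq:taylor}, $t\chi=O(t\theta^2)=O(\log n)$. Every fixed set $J\subset[n]\times[t]$ satisfies
\[
\PP(J\subset I)=\prod_{k=0}^{|J|-1}\frac{(st-k)_+}{nt-k}\le\Big(\frac sn\Big)^{|J|}.
\]
With $I'$ an independent copy of $I$, it follows that
\[
\En L^2=\EE(1+\chi)^{|I\cap I'|}=\sum_J\chi^{|J|}\,\PP(J\subset I)^2\le\Big(1+\frac{\chi s^2}{n^2}\Big)^{nt}\le e^{t\chi s^2/n}.
\]
The last exponent is $O(n^{1-2\beta}\log n)$, which tends to zero because $\beta>1/2$. The supremum in the lemma is at most $\En|L-1|\le(\En L^2-1)^{1/2}\to0$. \qed

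\subsection{Proof of Lemma~\ref{lem:null}}

We drop the subscript $\tau$ and write $P\equiv P(\bX)$ and $w\equiv\sqrt{np(1-p)}$. Under the null, both $N(\bX)$ and $N(\bX^\pi)$ are binomial with mean $np$ and variance $w^2$. Since $nP=\EE(N(\bX^\pi)\mid\bX)$, part (i) follows from Jensen's inequality.

For (ii), suppose first that $w>2\sqrt h$. By Chebyshev's inequality, with probability at least $1-2/h\ge1-4/\sqrt h$, both $N(\bX)$ and $nP$ are within $w\sqrt h\le w^2/2$ of $np$. On that event $nP(1-P)\ge w^2/2$, because $x(1-x)$ is $1$-Lipschitz on $[0,1]$. Hence $V(\bX)\le2w\sqrt h/(w/\sqrt2)=\sqrt{8h}<h$.

Suppose now that $w\le2\sqrt h$. Given $\bX$, the count $N(\bX^\pi)$ is a sum of $n$ Bernoulli$(P)$ variables, each with mean absolute deviation $2P(1-P)$. The triangle inequality and the concavity of $\sqrt{x(1-x)}$ give
\[
\En|V(\bX)|=\En|V(\bX^\pi)|\le2\,\En\sqrt{nP(1-P)}\le2w\le4\sqrt h,
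\]
and Markov's inequality finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:threshold}}

Put $a\equiv\sqrt r$ and $b\equiv\min\{2a,1\}$. The assumption $r>\rho^*(\beta)$ implies
\[
1-\beta-(b-a)_+^2>\frac{1-b^2}{2}.
\]
Indeed, if $a\le1/2$ then necessarily $\beta<3/4$, and the inequality reads $r>\beta-1/2$. If $a>1/2$ it reads $a>1-\sqrt{1-\beta}$, which is the assumption when $\beta>3/4$ and is automatic otherwise. We can thus fix $c>\max\{a,b\}$ with
\[
2\gamma\equiv1-\beta-(c-a)^2-\frac{1-b^2}{2}>0.
\]
By \eqref{eq:grid}, choose $\tau\in G$ with $\tau/\delta\to b$.

For fixed $u\ge0$, let $Q_u$ be the law of one stream with i.i.d.\ $F_{u\delta}$ entries, and let $Z$ be the stream mean divided by $\delta$. Then $p=Q_0(Z\ge\tau/\delta)$ and $v=Q_a(Z\ge\tau/\delta)$. Since $t\delta^2=2\log n$, \eqref{eq:taylor} gives
\[
L_u\equiv\frac{dQ_u}{dQ_0}=e^{ut\delta^2Z-t\Lambda(u\delta)}=n^{2uZ-u^2+o(1)},
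\]
where the $o(1)$ is nonrandom. On $\{Z\ge\tau/\delta\}$ we have $L_b\ge n^{b^2+o(1)}$, so Markov's inequality gives $p\le n^{-b^2+o(1)}$.

Under $Q_c$, by \eqref{eq:taylor}, $Z$ has mean $c+o(1)$ and variance $O(1/\log n)$. Let $B$ be the event that $Z$ is within two standard deviations of this mean, so that $Q_c(B)\ge3/4$. On $B$ we have $Z=c+o(1)$ uniformly. Hence, on $B$, $L_a/L_c=n^{-(c-a)^2+o(1)}$, and $Z\ge\tau/\delta$ for large $n$. Therefore
\[
v\ge Q_a(B)=\int_B\frac{L_a}{L_c}\,dQ_c\ge n^{-(c-a)^2+o(1)}.
\]
Altogether $sv\ge n^{2\gamma+(1-b^2)/2+o(1)}$, while $\max\{1,\sqrt{np}\}\le n^{(1-b^2)/2+o(1)}$ because $b\le1$. \qed

\appendix
\section{Appendix: long streams}\label{app:long}

This appendix is not needed for the results above. It shows that Corollary~\ref{cor:unknown} holds, for the same test, without the assumption $t=n^{o(1)}$.

The size of the grid was used only to prove $\Pn(T(\bX)\ge h)\to0$, where $h=n^{\gamma/2}/2$. Put $z\equiv n^{\gamma/8}/\sqrt t$. After standardization, $R$ is a union of $O(\log n)$ arithmetic progressions with step $1/(\sigma_0\sqrt t)$, so it has $O(n^{\gamma/8}\log n)$ points in $[-z,z]$. By Lemma~\ref{lem:null}(ii), the null probability that $V_\tau\ge h$ at one of these points is $O(n^{-\gamma/8}\log n)$.

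For the other points, fix an integer $k>4/\gamma$. In the expansion of $\En(\sum_jX_{1j})^{2k}$, only the $O(t^k)$ terms in which no index appears exactly once can be nonzero. So $\En(\sqrt t\,Y_1)^{2k}=O(1)$, and $n\Pn(|Y_1|\ge z)=O(n^{1-k\gamma/4})\to0$. By Markov's inequality and Lemma~\ref{lem:null}(i), with null probability tending to one we have $N_z=0$ and $n(1-P_{-z})\le1/2$. On that event, monotonicity in $\tau$ gives $V_\tau\le0$ for all $\tau>z$, and $V_\tau\le\sqrt{n(1-P_\tau)/P_\tau}\le1$ for all $\tau<-z$. \qed

\end{document}
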